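\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\step}[1]{\medskip\noindent\textsc{#1.}\ }

\begin{document}

\begin{center}
\LARGE\textsf{Poincar\'e inequalities with a Hilbert--Schmidt correction and Lieb--Thirring bounds on the Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{.2in}

\begin{abstract}
Let $N$ be the number operator of an abstract Wiener space $(H,W,\mu)$, and let $\nu>0$ be a probability density with $\sqrt\nu\in\DD^{2,2}$ and $\Lambda:=E[\exp(2N\sqrt\nu/\sqrt\nu)]<\infty$. We show that $\nu d\mu$ satisfies the Poincar\'e inequality with the Gaussian constant one, up to a quadratic form whose squared Hilbert--Schmidt norm is at most $C(\Lambda-1)$, with $C$ absolute. No convexity, smallness or mixture structure is required. The constant one, the Hilbert--Schmidt exponent and the linear dependence on $\Lambda-1$ are all optimal. As a consequence we get a dimension-free Lieb--Thirring inequality for $N+V$ under the critical condition $e^{-V}\in\LL^2$. We also extend the logarithmic Sobolev inequality of Gross to orthonormal families: the entropy term and the spectral gap term add up, each with its sharp coefficient, at the price of an absolute constant.
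\end{abstract}

\noindent\textbf{Keywords:} Poincar\'e inequality, logarithmic Sobolev inequality, Lieb--Thirring inequality, abstract Wiener space, stochastic exponentials.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60H07, 60E15, 35P15, 47D07.

\section{Introduction}

On an abstract Wiener space $(H,W,\mu)$ every $F\in\DD^{1,2}$ satisfies the \emph{Poincar\'e inequality} and the \emph{logarithmic Sobolev inequality} of Gross \cite{G75},
\begin{equation}\label{classical}
E[F^2]-E[F]^2\le E[\|DF\|^2],\qquad \Ent(F^2)\le 2E[\|DF\|^2],
\end{equation}
where $\Ent(\rho)=E[\rho\log\rho]-E[\rho]\log E[\rho]$. We ask what is left of the first inequality, with its constant one, when $\mu$ is replaced by a probability measure $\nu d\mu$. For log-concave $\nu$ nothing is lost, by the theorem of Brascamp and Lieb \cite{BL}. For Gaussian mixtures a Poincar\'e inequality holds under tail conditions on the mixing measure \cite{WW,BGMZ,CCN}, but its constant can be arbitrarily large.

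Lanconelli \cite{L} took another route, keeping the constant and changing the subtracted term. If $\nu\in\mathcal G_{\sqrt2}$ is strongly positive in the sense of Nualart and Zakai \cite{NZ}, he proved that
\begin{equation}\label{wick}
E_\nu[F^2]-\langle\langle F\diamond F,\nu\rangle\rangle\le E_\nu[\|DF\|^2],\qquad F\in\DD^{1,3},
\end{equation}
where $\diamond$ is the Wick product and $E_\nu$ the expectation under $\nu d\mu$; see also \cite{DLS}. As we note in Section 2, the assumption $\nu\in\mathcal G_{\sqrt2}$ makes the Wick term a \emph{Hilbert--Schmidt} form on $\LL^2(\mu)$. Strong positivity is a rigid condition, whose model examples are mixtures of translates of $\mu$.

The purpose of this paper is to show that the phenomenon behind (\ref{wick}) needs no such structure, and to find the right order of the correction. Let $N$ be the number operator. For a probability density $\nu>0$ with $\sqrt\nu\in\DD^{2,2}$ put
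\begin{equation}\label{Lambda}
\Lambda(\nu):=E\Big[\exp\Big(\frac{2N\sqrt\nu}{\sqrt\nu}\Big)\Big].
\end{equation}
When $\log\nu$ is smooth, this is the mean of the anticipating stochastic exponential $\exp\{\delta(D\log\nu)-\frac12\|D\log\nu\|^2\}$. We prove that if $\Lambda(\nu)<\infty$, there is an operator $K$ on $\LL^2(\nu d\mu)$ such that, for all smooth $F$,
\begin{equation}\label{intro main}
E_\nu[F^2]-E_\nu[F]^2-E_\nu[F\,KF]\le E_\nu[\|DF\|^2],\qquad \|K\|_{HS}^2\le C(\Lambda(\nu)-1),
\end{equation}
with an absolute constant $C$. The bound has the right order both when $\Lambda$ is close to one and when it is large.

There is a companion statement for Schr\"odinger operators. Suppose $e^{-V}\in\LL^2(\mu)$ and let $e_0\le e_1\le\cdots$ be the min-max values of $N+V$, with $e_0<\infty$. The dual form of Gross's inequality is the bound $e^{2e_0}E[e^{-2V}]\ge1$ of Federbush and Gross \cite{F,G75}. We show that its deficit controls the whole spectrum within distance one of the bottom:
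\begin{equation}\label{intro LT}
\sum_{j\ge1}(e_0+1-e_j)_+^2\le C\big(e^{2e_0}E[e^{-2V}]-1\big).
\end{equation}
This is an inequality of Lieb--Thirring type \cite{LT} in which the dimension does not appear. Along the way we merge the two inequalities (\ref{classical}): if $f_1,\dots,f_n\in\DD^{1,2}$ are orthonormal in $\LL^2(\mu)$, then
\begin{equation}\label{intro ON}
\sum_{i=1}^nE[\|Df_i\|^2]\ge\frac12\Ent\Big(\sum_{i=1}^nf_i^2\Big)+n-27 .
\end{equation}
Used directly, (\ref{classical}) gives either $n-1$ or the entropy term as a lower bound, but not their sum.

We now describe the closest earlier work. Discreteness of the spectrum within one mass of the ground state energy goes back to Glimm and Jaffe \cite{GJ}, for spatially cut-off quartic interactions. Miclo \cite{M} proved the conjecture of Simon and H{\o}egh-Krohn \cite{SHK} that an ergodic, symmetric, hyperbounded Markov operator has a spectral gap; see Wang \cite{Wa} and Gl\"uck \cite{Gl} for extensions. Gross \cite{G25} bounded the logarithmic Sobolev constant of the ground state measure by exponential moments of both $V$ and $-V$. These works do not give eigenvalue sums up to the Gaussian threshold, and $\Lambda$ does not control hyperboundedness (Remark \ref{scope}). Dolbeault, Felmer, Loss and Paturel \cite{DFLP} obtained a logarithmic Sobolev inequality for orthonormal systems on $\R^d$. It is sharp in the semiclassical limit, but for one function it falls short of Gross's inequality by a constant proportional to $d$.

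Our method is to apply the logarithmic Sobolev inequality to Gaussian tilts of a function along a vector $F$. This yields a Poincar\'e inequality for $F$ with constant one, and the main error term is the entropy of a strongly positive function on an auxiliary Gaussian space. Several ingredients are borrowed. Tilts by a Gaussian observation underlie Eldan's stochastic localization \cite{E}, and localizing along a vector of eigenfunctions is the strategy of Lee, Oveis Gharan and Trevisan \cite{LOT}. We also use Gross's differentiation of $\LL^p$ norms \cite{G75} and the iteration of Rubio de Francia \cite{RdF}.

Section 2 fixes the notation. Section 3 introduces our class of measures and proves two lemmas about it. Inequalities (\ref{intro ON}), (\ref{intro main}) and (\ref{intro LT}) are proved in Section 4, as Theorems \ref{ON}, \ref{main} and \ref{schr}.

\section{Framework}

We refer to \cite{Nu} for the Malliavin calculus. The letters $c,C$ denote positive absolute constants, which may change from line to line. The norm of $H$ is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

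\subsection{The Wiener space and the Wick form}

Let $(H,W,\mu)$ be an abstract Wiener space of finite or infinite dimension. We write $E$ for the expectation, $D$ for the Malliavin gradient, $\delta$ for its adjoint, $\DD^{k,p}$ for the Sobolev spaces, and $N=\delta D$. The stochastic exponentials are $\EE(h)=\exp\{\delta(h)-\frac12\|h\|^2\}$, $h\in H$. The operators $\Gamma(\lambda)=\lambda^N$ and the Wick product are determined by
\[
\Gamma(\lambda)\EE(h)=\EE(\lambda h),\qquad \EE(h)\diamond\EE(k)=\EE(h+k).
\]
For $\lambda\ge1$ the domain of $\Gamma(\lambda)$ in $\LL^2(\mu)$ is called $\mathcal G_\lambda$. A function $\nu$ is \emph{strongly positive} if $\Gamma(\lambda)\nu\ge0$ for all $\lambda\ge1$; mixtures of stochastic exponentials are examples.

For $\nu\in\mathcal G_{\sqrt2}$ one has
\[
\langle\langle F\diamond G,\nu\rangle\rangle=\iint F(w)G(w')\,(\Gamma(\sqrt2)\nu)\Big(\frac{w+w'}{\sqrt2}\Big)d\mu(w)d\mu(w'),
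\]
because both sides equal $E[\nu\EE(h+k)]$ when $F=\EE(h)$ and $G=\EE(k)$. So the form in (\ref{wick}) has Hilbert--Schmidt norm $\|\Gamma(\sqrt2)\nu\|_2$ on $\LL^2(\mu)$. We use this only as motivation.

\subsection{Weighted gradients}

Let $\nu$ be a probability density and write $\LL^p(\nu)$ for $\LL^p(\nu d\mu)$. A \emph{gradient for $\nu$} is a closed, densely defined operator $D:\DD_\nu\subset\LL^2(\nu)\to\LL^2(\nu;H)$ that obeys the chain rule. That is, if $F=(F_1,\dots,F_n)\in\DD_\nu^n$ and $\chi\in C^1(\R^n)$ is Lipschitz, then $\chi(F)\in\DD_\nu$ and $D\chi(F)=\sum_i\partial_i\chi(F)DF_i$. We put $\|DF\|^2=\sum_i\|DF_i\|^2$. By smooth truncation, bounded functions are dense in $\DD_\nu$.

The operator $L=D^*D$ is self-adjoint, $L1=0$, and $T_t=e^{-tL}$ is a symmetric Markov semigroup. We denote by $0=\lambda_0\le\lambda_1\le\cdots$ the min-max values of $L$. We shall need the maximal theorem for symmetric Markov semigroups, in the form given by Rota's dilation and Doob's inequality \cite[Chapter IV]{St}:
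\begin{equation}\label{max}
Mf:=\operatorname*{ess\,sup}_{t\ge0}T_t|f|\qquad\text{satisfies}\qquad\|Mf\|_{\LL^2(\nu)}\le2\|f\|_{\LL^2(\nu)} .
\end{equation}

\section{Densities with an integrable defect}

\begin{definition}
Let $D$ be a gradient for $\nu$. A positive function $\omega\in\LL^1(\nu)$ is a \emph{defect} for $\nu$ if
\begin{equation}\label{LS}
\Ent_\nu(\varphi^2)\le2E_\nu[\|D\varphi\|^2]+E_\nu[\varphi^2\log\omega]\qquad\text{for all bounded }\varphi\in\DD_\nu .
\end{equation}
Its \emph{mass} is $\Lambda=E_\nu[\omega]$.
\end{definition}

Taking $\varphi=1$ gives $E_\nu[\log\omega]\ge0$. Hence $\log\omega$ is integrable and, by Jensen's inequality, $E_\nu[\sqrt\omega]\ge1$. It follows that
\begin{equation}\label{omega}
E_\nu[(\sqrt\omega-1)^2]\le\Lambda-1 .
\end{equation}

\begin{example}[Smooth densities]\label{smooth}
Let $\nu>0$, $\sqrt\nu\in\DD^{2,2}$ and $\Lambda(\nu)<\infty$. Let $F,G$ be smooth cylindrical functions, bounded together with their derivatives. For $h\in H$,
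\[
E_\nu[G\,D_hF]=E_\nu\Big[F\Big(G\delta(h)-D_hG-2G\frac{D_h\sqrt\nu}{\sqrt\nu}\Big)\Big],
\]
and the inner bracket is in $\LL^2(\nu)$. So the Malliavin gradient is closable in $\LL^2(\nu)$, and its closure is a gradient for $\nu$. Moreover
\[
E[\|D(F\sqrt\nu)\|^2]=E_\nu[\|DF\|^2]+E[F^2\sqrt\nu\,N\sqrt\nu].
\]
Gross's inequality for $F\sqrt\nu$ is therefore (\ref{LS}) for $F$, with
\[
\omega=\nu^{-1}\exp(2N\sqrt\nu/\sqrt\nu).
\]
It extends to bounded elements of $\DD_\nu$ by uniformly bounded approximation. Thus $\omega$ is a defect of mass $\Lambda(\nu)$. On $\R^d$, for $\nu d\mu=e^{-U}dx$, one computes
\begin{equation}\label{euclid}
\Lambda(\nu)=(2\pi)^{-d/2}\int_{\R^d}\exp\Big\{\Delta U-d-\frac12|\nabla U|^2\Big\}dx .
\end{equation}
\end{example}

\begin{example}[Gaussian measures]\label{gauss}
If $U(x)=\frac12\sum_ka_kx_k^2+\text{const}$ with $a_k>0$, then (\ref{euclid}) gives $\Lambda(\nu)=\prod_ke^{a_k-1}/a_k$. The coordinate $x_k$ is an eigenfunction of $L$ with eigenvalue $a_k$.
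\end{example}

\begin{example}[Strongly positive densities]\label{mix}
Let $\nu=\sum_{k=1}^mp_k\EE(h_k)$ be a convex combination, and put $q_k=p_k\EE(h_k)/\nu$. Then
\[
\frac{2N\sqrt\nu}{\sqrt\nu}=\sum_kq_k\big(\delta(h_k)-\|h_k\|^2\big)+\frac12\Big\|\sum_kq_kh_k\Big\|^2\le\sum_kq_k\log\EE(h_k).
\]
Hence $\Lambda(\nu)\le E[\max_k\EE(h_k)]\le m$, whatever the weights and the centres.
\end{example}

In the two lemmas below $\omega$ is a defect for $\nu$. The first is a Poincar\'e-type inequality with constant one and an arbitrary weight.

\begin{lemma}\label{tilt}
Let $\varphi\in\DD_\nu$ be bounded, let $F\in\DD_\nu^n$, and put $S(a)=E_\nu[\varphi^2e^{\langle a,F\rangle}]$ for $a\in\R^n$. Then
\begin{equation}\label{tilt eq}
E_\nu\big[\varphi^2(|F|^2-\|DF\|^2)\big]\le4E_\nu[\|D\varphi\|^2]+2E_\nu\Big[\varphi^2\log\frac{\omega\,S(F)}{\varphi^2}\Big].
\end{equation}
The last integrand is zero where $\varphi=0$, and the right side may be $+\infty$.
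\end{lemma}

\begin{proof}
We may assume $\varphi\ne0$. Let $\gamma$ be the standard Gaussian density on $\R^n$. For $z\in\R^n$ the function $\varphi_z=\varphi\,\gamma(z-F)^{1/2}$ is a bounded element of $\DD_\nu$, and
\[
\int\varphi_z^2\,dz=\varphi^2,\qquad\int\|D\varphi_z\|^2dz=\|D\varphi\|^2+\frac14\varphi^2\|DF\|^2 .
\]
We have $E_\nu[\varphi_z^2]=\gamma(z)\Phi(z)$, where
\[
\Phi(z)=E_\nu\big[\varphi^2e^{\langle z,F\rangle-|F|^2/2}\big]
\]
is a mixture of stochastic exponentials on $(\R^n,\gamma)$. The function $\gamma\Phi$ is bounded and has a finite second moment, so its entropy is finite. Since
\[
\int\gamma\Phi\log\gamma\,dz=E_\nu[\varphi^2]\int\gamma\log\gamma\,dz-\frac12E_\nu[\varphi^2|F|^2],
\]
we obtain
\[
\int\Ent_\nu(\varphi_z^2)\,dz=E_\nu[\varphi^2\log\varphi^2]+\frac12E_\nu[\varphi^2|F|^2]-\int\gamma\Phi\log\Phi\,dz .
\]
Now $\int\Phi(z+a)\gamma(z)dz=S(a)$, so Jensen's inequality gives
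\[
\int\gamma\Phi\log\Phi\,dz=E_\nu\Big[\varphi^2\int\log\Phi(z+F)\,\gamma(z)dz\Big]\le E_\nu[\varphi^2\log S(F)].
\]
It remains to apply (\ref{LS}) to $\varphi_z$, integrate in $z$ and multiply by two.
\end{proof}

The second lemma says that Nelson's hypercontractive estimate survives with its exact exponents, provided that a weight is allowed to move.

\begin{lemma}\label{nelson}
Let $v\in\LL^2(\nu)$ satisfy $v\ge\max(1,\sqrt\omega)$. If $2\le q\le p<\infty$ and $e^{2\tau}=(p-1)/(q-1)$, then for all $f\in\LL^2(\nu)$
\[
E_\nu\big[|T_\tau f|^p(Mv)^{2-p}\big]^{1/p}\le E_\nu\big[|f|^qv^{2-q}\big]^{1/q}.
\]
\end{lemma}

\begin{proof}
By positivity and approximation we may assume that $f$ lies between two positive constants. Set
\[
p_t=1+e^{2t},\qquad\theta_t=\tanh t=1-2/p_t,\qquad\ell_t=\log\cosh t,
\]
so that $\dot\ell=\theta$ and $\dot\theta=4(p-1)/p^2=2\dot p/p^2$. Let $p_{t_0}=q$. For $t>t_0$ put $f_t=T_{t-t_0}f$ and define $u_t$ by
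\[
\theta_tu_t=\theta_{t_0}T_{\ell_t-\ell_{t_0}}v+\int_{t_0}^t\dot\theta_s\,T_{\ell_t-\ell_s}v\,ds .
\]
Then $u_t$ is an average of functions $T_sv$. Hence $1\le u_t\le Mv$, and $u_t\to v$ in $\LL^2(\nu)$ as $t\downarrow t_0$. By convexity $\ell_t-\ell_s\ge(t-s)\ell_t/t$. The spectral theorem then shows that, for $t>t_0$, the function $u_t$ is in the domain of $L$, is continuously differentiable in $\LL^2(\nu)$, and solves
\begin{equation}\label{ode}
\theta\dot u=\dot\theta\,(v-u)-\theta^2Lu .
\end{equation}

We drop the index $t$ and put $\varphi=f^{p/2}u^{1-p/2}$ and $\Theta=E_\nu[\varphi^2]$. For $t>t_0$ we have $p>2$. Locally in $t$, the functions $\varphi$, $\varphi^2/f$ and $\varphi^2/u$ are therefore bounded, with bounded first derivatives in $(f,u,p)$. So they belong to $\DD_\nu$, the function $\Theta$ is $C^1$, and
\[
\Theta\,\frac{d}{dt}\frac{\log\Theta}{p}=\frac{\dot\theta}{2}E_\nu\Big[\varphi^2\log\frac{\varphi^2}{\Theta u^2}\Big]-E_\nu\Big[\frac{\varphi^2}{f}Lf\Big]-\theta E_\nu\Big[\frac{\varphi^2}{u}\dot u\Big].
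\]
Expanding both sides verifies the pointwise identity
\[
\langle Df,D(\varphi^2/f)\rangle=\dot\theta\,\|D\varphi\|^2+\theta^2\langle Du,D(\varphi^2/u)\rangle .
\]
Also, by (\ref{LS}) and $\log(\sqrt\omega/u)\le(v-u)/u$,
\[
\frac12E_\nu\Big[\varphi^2\log\frac{\varphi^2}{\Theta u^2}\Big]\le E_\nu[\|D\varphi\|^2]+E_\nu\Big[\frac{\varphi^2}{u}(v-u)\Big].
\]
The terms $\|D\varphi\|^2$ cancel, and (\ref{ode}) gives
\[
\Theta\,\frac{d}{dt}\frac{\log\Theta}{p}\le E_\nu\Big[\frac{\varphi^2}{u}\big(\dot\theta(v-u)-\theta^2Lu-\theta\dot u\big)\Big]=0 .
\]
By bounded convergence, $\Theta^{1/p}$ tends to the right side of the claim as $t\downarrow t_0$. Take $t=t_0+\tau$ and use $u_t\le Mv$.
\end{proof}

\section{Main results}

We begin with orthonormal families.

\begin{theorem}\label{ON}
Let $\omega$ be a defect for $\nu$. Let $f_1,\dots,f_n\in\DD_\nu$ be bounded and orthonormal in $\LL^2(\nu)$, and put $\rho=\sum_if_i^2$. Then for every $s\ge4$
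\begin{equation}\label{ON eq}
\sum_{i=1}^nE_\nu[\|Df_i\|^2]\ge n+\frac2sE_\nu\Big[\rho\log\frac{\rho}{n\omega}\Big]-\frac{2(e^s-1)}{s}.
\end{equation}
In particular, (\ref{intro ON}) holds for every $\LL^2(\mu)$-orthonormal family in $\DD^{1,2}$.
\end{theorem}

\begin{proof}
Write $f=(f_1,\dots,f_n)$ and apply Lemma \ref{tilt} with $\varphi=(\rho+\varepsilon)^{1/2}$ and $F=\sqrt s\,f/\varphi$. The vector $(f,\sqrt\varepsilon)/\varphi$ has length one, so $\|D\varphi\|^2+\varphi^2\|D(f/\varphi)\|^2\le\|Df\|^2$. As $s\ge4$, the lemma yields
\[
sn\le sE_\nu[\|Df\|^2]+2E_\nu[\varphi^2\log(\omega/\varphi^2)]+2E_\nu[\varphi^2\log S(F)].
\]
Put $m=E_\nu[\varphi^2]=n+\varepsilon$. For $|r|\le1$ we have $e^{sr}\le1+sr+(e^s-1-s)r^2$. Use this with $r=\langle f(x),f(x')\rangle/(\varphi(x)\varphi(x'))$. Orthonormality and Bessel's inequality give
\[
E_\nu[\varphi^2S(F)]\le m^2+s\sum_iE_\nu[\varphi f_i]^2+(e^s-1-s)n\le m^2+(e^s-1)m .
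\]
By Jensen's inequality, $E_\nu[\varphi^2\log S(F)]\le m\log m+e^s-1$. Letting $\varepsilon\to0$ proves (\ref{ON eq}).

For $\nu=1$ we may take $\omega=1$. With $s=4$ the constant is $(e^4-1)/2<27$. Boundedness is removed by truncation, the Gram--Schmidt procedure and Fatou's lemma.
\end{proof}

The next theorem is the central one. Together with Example \ref{smooth} it gives (\ref{intro main}).

\begin{theorem}\label{main}
If $\nu$ has a defect of mass $\Lambda$, then the spectrum of $L$ in $[0,1)$ is discrete and
\begin{equation}\label{HS}
\sum_{j\ge1}(1-\lambda_j)_+^2\le C(\Lambda-1).
\end{equation}
Consequently the operator $KF:=(1-L)_+F-E_\nu[F]$ satisfies $\|K\|_{HS}^2\le C(\Lambda-1)$ and
\[
E_\nu[F^2]-E_\nu[F]^2-E_\nu[F\,KF]\le E_\nu[\|DF\|^2],\qquad F\in\DD_\nu .
\]
\end{theorem}

Example \ref{mix} explains the shape of the proof. We want to apply Lemma \ref{tilt} to a vector of eigenfunctions. If $\nu$ consists of $m$ distant bumps, the choice $\varphi=1$ has two faults: it ignores their possibly very different weights, and it loses $\log m$ through the term $\log\omega$. We therefore apply the lemma to the members of a partition of unity. One factor of the partition equalizes the weights, and the other uses the eigenfunctions themselves to find the bumps.

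\begin{proof}
The last assertion follows from (\ref{HS}), since $1-L\le(1-L)_+$. Put $\beta=\Lambda-1$. Any multiple $(1+\epsilon)\omega$ with $\epsilon>0$ is again a defect, so we may assume $\beta>0$.

\step{Step 1: discreteness}
By Jensen's inequality, $E_\nu[\rho\log(\rho/n\omega)]\ge-n\log\Lambda$. So (\ref{ON eq}) and density give, for every orthonormal family in $\DD_\nu$,
\[
s\sum_{i=1}^n\big(1-E_\nu[\|Df_i\|^2]\big)\le2n\log\Lambda+2(e^s-1).
\]
Given $\kappa>0$, choose $s\ge4$ with $s\kappa>2\log\Lambda$. It follows that the spectral subspace of $L$ for $[0,1-\kappa]$ has finite dimension.

Fix orthonormal eigenfunctions $f_1,\dots,f_n$ of mean zero, with eigenvalues $\lambda_i=1-\kappa_i<1$. Let $c_i>0$ be proportional to $\kappa_i$, with $\sum_ic_i^2=\beta$, and put $\Psi=(\sqrt{c_i}f_i)_{i\le n}$. Then
\[
E_\nu[|\Psi|^2-\|D\Psi\|^2]=\sum_ic_i\kappa_i=\Big(\beta\sum_i\kappa_i^2\Big)^{1/2}.
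\]
So it suffices to prove
\begin{equation}\label{goal}
E_\nu[|\Psi|^2-\|D\Psi\|^2]\le C\beta .
\end{equation}

\step{Step 2: a weight}
Define
\[
v_0=|\sqrt\omega-1|+e\Big(\sum_ic_i^2f_i^2\Big)^{1/2},\qquad v=1+\sum_{l\ge0}4^{-l}M^lv_0,\qquad u=T_1v .
\]
Then $v\ge\max(1,\sqrt\omega)$, $Mv\le4v$ and $1\le u\le4v$. By (\ref{max}) and (\ref{omega}) we have $E_\nu[(v-1)^2]\le C\beta$. Hence $u\in\DD_\nu$ and $E_\nu[(u-1)^2]+E_\nu[\|Du\|^2]\le C\beta$. Using also $\omega\le2(\sqrt\omega-1)^2+2$, we get
\begin{equation}\label{u}
E_\nu[\|Du\|^2]+E_\nu\big[(u^2+\omega)1_{\{u\ge2\}}\big]\le C\beta .
\end{equation}

Let $\sigma$ be the measure $u^2\nu\,d\mu$. For the rest of the proof $\|\cdot\|_p$ is the norm of $\LL^p(\sigma)$. H\"older's inequality gives $|T_1f|^pu^{1-p}\le T_1(|f|^pv^{1-p})$. Multiplying by $u$, integrating and using $T_1u\le4v$, we find
\[
\|T_1f/u\|_p^p\le4E_\nu[|f|^pv^{2-p}].
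\]
Combine this with Lemma \ref{nelson} and the bounds $Mv\le4v$ and $u\le4v$. The result is
\begin{equation}\label{hyper}
\|T_{\tau+1}f/u\|_p\le16\,\|f/u\|_q\qquad\text{if }2\le q\le p,\quad e^{2\tau}=\frac{p-1}{q-1}.
\end{equation}

The functions $g_i=f_i/u$ are orthonormal in $\LL^2(\sigma)$; write $g=(g_1,\dots,g_n)$. For integers $k\ge2$ define $\tau_k$ by $e^{2\tau_k}=(2^k-1)/3$. Let $A_k$ be the diagonal matrix with entries $e^{-(\tau_k+1)\kappa_i}\in(0,1]$. Since $f_i=e^{t}T_t(e^{-t\kappa_i}f_i)$, the cases $q=2$ and $q=4$ of (\ref{hyper}) give, for $a\in\R^n$,
\begin{align}
\|\langle a,g\rangle\|_p&\le C\sqrt p\,|a|,&&p\ge2,\label{sub2}\\
\|\langle a,g\rangle\|_{2^k}&\le C2^{k/2}\|\langle A_ka,g\rangle\|_4,&&k\ge2.\label{sub4}
\end{align}

Finally put
\[
X=(c_ig_i)_{i\le n},\qquad R(x,x')=\langle X(x),g(x')\rangle=\frac{\langle\Psi(x),\Psi(x')\rangle}{u(x)u(x')}.
\]
By Minkowski's inequality, $(\sum_ic_i^2f_i^2)^{1/2}\le T_1v_0\le u$. We write $DX_i$ for $c_i(Df_i-g_iDu)/u$. Then, by (\ref{u}),
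\begin{equation}\label{X}
|X|\le1,\qquad\int|X|^2d\sigma=\beta,\qquad\int\|DX\|^2d\sigma\le2\beta+2E_\nu[\|Du\|^2]\le C\beta .
\end{equation}
We fix versions for which $|X|\le1$ everywhere.

\step{Step 3: a partition of unity on $\R^n\setminus\{0\}$}
For $j\in\mathbb Z$ consider the positive definite quartic form
\[
P_j(a)=4^j\sum_{k\ge2}2^{-|j-k|}\,\|\langle A_ka,g\rangle\|_4^4 .
\]
Clearly $2P_j\le P_{j+1}\le8P_j$, and $P_j(a)\le C4^j|a|^4$ by (\ref{sub2}). Call $j$ \emph{active at $a$} if $\frac12\le P_j(a)\le16$. At each $a\ne0$ the active indices are consecutive, there are at most six of them, and one of them has $P_j(a)\in[1,8]$. If $|a|\le1$, every active $j$ satisfies $2^j\ge c$.

Take a smooth $\zeta:\R\to[0,1]$ that equals one on $[1,8]$ and vanishes outside $[\frac12,16]$. Let $\alpha=(j,k,y)$ range over $\mathbb Z\times\{2,3,\dots\}\times W$, and let $d\alpha$ be the product of the two counting measures and $\sigma$. Define
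\[
\xi_\alpha(a)=\zeta(P_j(a))\,2^{j-|j-k|/2}\langle A_ka,g(y)\rangle^2,\qquad
\chi_\alpha(a)=\xi_\alpha(a)\Big(\int\xi_{\alpha'}(a)^2d\alpha'\Big)^{-1/2},
\]
with $\chi_\alpha(0)=0$. For $a\neq0$ the normalizing integral is $\sum_j\zeta(P_j)^2P_j\in[1,96]$. So each $\chi_\alpha$ is smooth with compact support, and
\begin{equation}\label{chi}
\int\chi_\alpha(a)^2d\alpha=1_{\{a\ne0\}},\qquad0\le\chi_\alpha(a)\le2^{j-|j-k|/2}\langle A_ka,g(y)\rangle^2 .
\end{equation}
Both $\chi_\alpha$ and its gradient vanish at $a$ unless $j$ is active at $a$.

Let $b\in\R^n$. H\"older's inequality gives $|\partial_bP_j(a)|\le4P_j(a)^{3/4}P_j(b)^{1/4}$ and
\[
4^j\sum_k2^{-|j-k|}\int\langle A_ka,g\rangle^2\langle A_kb,g\rangle^2d\sigma\le P_j(a)^{1/2}P_j(b)^{1/2}.
\]
Therefore
\[
\int(\partial_b\xi_\alpha(a))^2d\alpha\le C\sum_{j\text{ active}}P_j(b)^{1/2}\le C|b|^2\sum_{j\text{ active}}2^j .
\]
Normalizing a Hilbert space vector of length at least one does not increase the norm of its derivative. Since the active values of $2^j$ are comparable, we conclude that
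\begin{equation}\label{dchi}
\int2^{-j}(\partial_b\chi_\alpha(a))^2d\alpha\le C|b|^2\qquad\text{for all }a,b\in\R^n .
\end{equation}

\step{Step 4: an exponential moment}
Suppose that $j$ is active at $X(x)$. Then $\|\langle A_kX(x),g\rangle\|_4\le2\cdot2^{-j/2+|j-k|/4}$, so (\ref{sub4}) gives
\[
\|R(x,\cdot)\|_{2^k}\le C\max(1,2^{k-j}),\qquad k\ge2 .
\]
Also $\|R(x,\cdot)\|_2=|X(x)|\le1$. Interpolating between consecutive powers of two, we find an absolute $C_1$ with
\[
\|R(x,\cdot)\|_p\le C_1\max(1,p2^{-j}),\qquad p\ge2 .
\]
Fix the absolute constant $\varepsilon=(64eC_1)^{-1}$ and put $\theta_j=\varepsilon2^j$. Since $l!\ge(l/e)^l$,
\[
\int\big(e^{16\theta_j|R(x,\cdot)|}-1\big)^2d\sigma\le\sum_{l\ge2}\frac{(32\theta_j)^l\|R(x,\cdot)\|_l^l}{l!}\le e^{32C_1\theta_j}+\sum_{l\ge2}2^{-l}.
\]
Next, $A_k$ is diagonal, so $\langle A_kX(x'),g(y)\rangle=\langle A_kX(y),g(x')\rangle$. By (\ref{sub2}) and $|X(y)|\le1$, this function of $x'$ has $\LL^4(\sigma)$ and $\LL^8(\sigma)$ norms at most $C$. Write $e^r=1+(e^r-1)$ and use (\ref{chi}) and the Cauchy--Schwarz inequality. We obtain, for all $k$ and $y$,
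\begin{equation}\label{expmom}
\int\chi_\alpha(X(x'))^2e^{16\theta_j|R(x,x')|}d\sigma(x')\le2^{-|j-k|}e^{C\theta_j}.
\end{equation}
Here a factor $C4^j$ has been absorbed into the exponential, which is possible because $\theta_j\ge c$.

\step{Step 5: localization}
Choose smooth functions $\eta_m\ge0$ on $[1,\infty)$, $m\ge0$, such that $\sum_m\eta_m^2=1$, $\eta_m$ vanishes outside $[2^m,2^{m+2}]$, and $|\eta_m'|\le C2^{-m}$. Set
\[
\varphi_0=\eta_0(u),\qquad\varphi_{m,\alpha}=\eta_m(u)\chi_\alpha(X),\quad m\ge1 .
\]
These are bounded Lipschitz $C^1$ functions of $(f_1,\dots,f_n,u)$, so they lie in $\DD_\nu$. Put $I(\varphi)=E_\nu[\varphi^2(|\Psi|^2-\|D\Psi\|^2)]$. The total $\varphi_0^2+\sum_{m\geq1}\int\varphi_{m,\alpha}^2d\alpha$ is at most one, and equals one wherever $\Psi\ne0$. Hence
\begin{equation}\label{split}
E_\nu[|\Psi|^2-\|D\Psi\|^2]\le I(\varphi_0)+\sum_{m\ge1}\int I(\varphi_{m,\alpha})\,d\alpha .
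\end{equation}

\step{Step 6: the first term}
Apply Lemma \ref{tilt} to $\varphi_0$ and $F=\sqrt\varepsilon\,\Psi$. Since $\varphi_0=1$ on $\{u\le2\}$, (\ref{u}) gives
\[
E_\nu[\|D\varphi_0\|^2]\le C\beta,\qquad E_\nu[\varphi_0^2\log(\omega/\varphi_0^2)]\le E_\nu[\omega-\varphi_0^2]\le C\beta .
\]
If $\varphi_0(x)\varphi_0(x')\ne0$, then $|\langle F(x),F(x')\rangle|\le16\varepsilon|R(x,x')|$. Use $\log S\le S-1$, expand the exponential, and apply (\ref{sub2}), recalling that $u\ge1$ and $|X|\le1$. On $\{\varphi_0\ne0\}$ we get
\[
\log S(F)\le\langle F,E_\nu[\varphi_0^2F]\rangle+\sum_{l\ge2}\frac{(C\sqrt l\,|X|)^l}{l!}\le\langle F,E_\nu[\varphi_0^2F]\rangle+C|X|^2 .
\]
The $f_i$ have mean zero and $c_i\le\sqrt\beta$. So by Bessel's inequality
\[
|E_\nu[\varphi_0^2F]|^2=\varepsilon\sum_ic_iE_\nu[(1-\varphi_0^2)f_i]^2\le\varepsilon\sqrt\beta\min(1,C\beta)\le C\beta .
\]
With (\ref{X}) this gives $E_\nu[\varphi_0^2\log S(F)]\le C\beta$. Hence $I(\varphi_0)\le C\beta$.

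\step{Step 7: the other terms}
Apply Lemma \ref{tilt} to $\varphi=\varphi_{m,\alpha}$ and $F=2^{-m}\theta_j^{1/2}\Psi$:
\begin{equation}\label{piece}
I(\varphi_{m,\alpha})\le\frac{4^m}{\theta_j}\Big(4E_\nu[\|D\varphi\|^2]+2E_\nu\Big[\varphi^2\log\frac{\omega S(F)}{\varphi^2}\Big]\Big).
\end{equation}
We abbreviate $\eta_m=\eta_m(u)$ and $\chi_\alpha=\chi_\alpha(X)$. At each point only active indices contribute, and for them $\theta_j\ge c$.

For the gradient term, note that $\sum_m4^m(\eta_m')^2\le C$ and $\sum_m4^m\eta_m^2\le u^2$. Apply (\ref{dchi}) along each vector of an orthonormal basis of $H$. By (\ref{u}) and (\ref{X}),
\[
\sum_{m\ge1}\int\frac{4^m}{\theta_j}E_\nu[\|D\varphi_{m,\alpha}\|^2]\,d\alpha\le CE_\nu[\|Du\|^2]+C\int\|DX\|^2d\sigma\le C\beta .
\]

For the logarithmic term, note that $4^m\le u^2\le16\cdot4^m$ on $\{\varphi\ne0\}$. On this set $|\langle F(x),F(x')\rangle|\le16\theta_j|R(x,x')|$, so (\ref{expmom}) gives $S(F)\le4^{-m}2^{-|j-k|}e^{C\theta_j}$. Consequently
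\[
\frac{4^m}{\theta_j}\varphi^2\log\frac{\omega S(F)}{\varphi^2}
\le\frac{\chi_\alpha^2}{\theta_j}\,4^m\eta_m^2\log\frac{\omega}{4^m\eta_m^2}
+4^m\eta_m^2\Big(C\chi_\alpha^2+\frac{\chi_\alpha^2}{\theta_j}\log\frac{2^{-|j-k|}}{\chi_\alpha^2}\Big).
\]
The first summand is at most $C\chi_\alpha^2\,\omega1_{\{\eta_m>0\}}$. In the second, $\log r\le2\sqrt r$ and (\ref{chi}) give
\[
\frac{\chi_\alpha^2}{\theta_j}\log\frac{2^{-|j-k|}}{\chi_\alpha^2}\le\frac2\varepsilon\,2^{-|j-k|}\langle A_kX,g(y)\rangle^2\,1_{\{j\text{ active at }X\}} .
\]
The $d\alpha$-integral of the right side is at most $C$, because $\|\langle A_ka,g\rangle\|_2\le|a|$ and there are at most six active indices. After integration in $\alpha$ and summation over $m\ge1$, the logarithmic terms in (\ref{piece}) thus contribute at most
\[
CE_\nu\big[(\omega+u^2)1_{\{u\ge2\}}\big]\le C\beta .
\]
Together with (\ref{split}) and Step 6, this proves (\ref{goal}).
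\end{proof}

\begin{remark}[Optimality]
In Example \ref{gauss} with $d=1$ and $a_1\uparrow1$, the left side of (\ref{HS}) is asymptotic to $2(\Lambda-1)$. In Example \ref{mix}, let the $m$ centres move apart. Cut-off functions around them show that $\lambda_1,\dots,\lambda_{m-1}\to0$, while $\Lambda\le m$. So the supremum of the left side of (\ref{HS}) over densities with $\Lambda(\nu)\le\Lambda$ is comparable to $\Lambda-1$ for \emph{every} $\Lambda\ge1$.

The exponent $2$ cannot be lowered. For $a_1=\dots=a_d=1-d^{-1/2}$ the mass stays bounded, whereas $\sum_j(1-\lambda_j)_+^r\ge d^{1-r/2}$. The threshold $1$ cannot be raised, since it is an eigenvalue of $N$ with multiplicity $\dim H$.
\end{remark}

\begin{remark}[Scope]\label{scope}
Theorem \ref{main} gives $\lambda_j\ge1-(C(\Lambda-1)/j)^{1/2}$. For $\Lambda$ close to one this is a genuine spectral gap. No lower bound on $\lambda_1$ is possible in general, as two distant bumps have $\Lambda\le2$. If one of them has weight $\epsilon$, a normalized cut-off function around it has entropy close to $\log(1/\epsilon)$ and arbitrarily small energy. So $\Lambda$ does not control the constants in any defective logarithmic Sobolev inequality.

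Our hypothesis differs from that of (\ref{wick}), and $K$ is not the Wick form, so we do not claim to recover that inequality.
\end{remark}

\begin{remark}
The proofs of (\ref{ON eq}) and (\ref{HS}) use only the chain rule and (\ref{LS}). They apply on any probability space with a closed gradient. For instance, the defective inequality $\Ent(\varphi^2)\le2E[\|D\varphi\|^2]+bE[\varphi^2]$ implies $\sum_{j\ge1}(1-\lambda_j)_+^2\le C(e^b-1)$.
\end{remark}

\subsection{Lieb--Thirring inequalities on the Wiener space}

Let $V:W\to(-\infty,+\infty]$ be measurable with $e^{-V}\in\LL^2(\mu)$. By Gross's and Young's inequalities, $V_-\psi^2$ is integrable for every $\psi\in\DD^{1,2}$. Consider
\[
Q(\psi)=E[\|D\psi\|^2+V\psi^2]\qquad\text{on}\qquad\{\psi\in\DD^{1,2}:E[V_+\psi^2]<\infty\},
\]
and assume that this domain is not $\{0\}$. Let $e_j=e_j(V)$ be the infimum, over its subspaces of dimension $j+1$, of the maximum of $Q(\psi)/E[\psi^2]$. If there is no such subspace, $e_j=+\infty$. Potentials equal to $+\infty$ outside a set describe Dirichlet problems.

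\begin{theorem}\label{schr}
Under these assumptions,
\begin{equation}\label{LT2}
\sum_{j\ge1}(e_0+1-e_j)_+^2\le C\big(e^{2e_0}E[e^{-2V}]-1\big).
\end{equation}
Moreover, if $E[e^{-2V}]\le1$, then
\begin{equation}\label{LT1}
\sum_{j\ge0}(1-e_j)_+\le27 .
\end{equation}
\end{theorem}

\begin{proof}
\textsc{Second inequality.} Let $\psi_1,\dots,\psi_n$ be orthonormal in the domain of $Q$, and put $\rho=\sum_i\psi_i^2$. The variational formula for the entropy gives $-2E[V\rho]\le\Ent(\rho)$. So $\sum_iQ(\psi_i)\ge n-27$ by (\ref{intro ON}). Now diagonalize $Q$ on the span of almost optimal subspaces for $e_0,\dots,e_{n-1}$. This gives $\sum_{j<n}e_j\ge n-27$ for every $n$, which is (\ref{LT1}).

\step{First inequality, bounded potentials}
We may assume $e_0=0$. On nonnegative functions, $e^{-(N+V)}$ lies between two positive multiples of $e^{-N}$. So it improves positivity and maps $\LL^2$ boundedly into $\LL^4$. By \cite[Theorem 1]{G72}, the norm of a self-adjoint, positivity preserving operator on $\LL^2$ of a probability space that is bounded into $\LL^4$ is an eigenvalue. Hence there is $\Omega>0$ with $E[\Omega^2]=1$ and $(N+V)\Omega=0$.

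For bounded $\psi\in\DD^{1,2}$, test this equation against $\psi^2/(\Omega+\epsilon)$:
\[
E\Big[\Big\|D\psi-\frac{\psi\,D\Omega}{\Omega+\epsilon}\Big\|^2\Big]=E\Big[\|D\psi\|^2+V\psi^2\frac{\Omega}{\Omega+\epsilon}\Big].
\]
The case $\psi=1$ shows that $D\Omega/\Omega$ is square integrable. Letting $\epsilon\to0$ and using density, we get $Q(\psi)=E[\|D\psi-\psi D\Omega/\Omega\|^2]$ on $\DD^{1,2}$. Put
\[
\nu=\Omega^2,\qquad\DD_\nu=\Omega^{-1}\DD^{1,2},\qquad D(\psi/\Omega)=(\Omega D\psi-\psi D\Omega)/\Omega^2 .
\]
This operator is closed, because $Q$ is. The chain rule holds for $\chi\in C^1_c(\R^n)$, since $(y,r)\mapsto r\chi(y/r)$ has bounded derivatives on $\{r>0\}$. It extends to Lipschitz $\chi\in C^1$ by cut-off and closedness. So we have a gradient for $\nu$, and $L$ is unitarily equivalent to $N+V$. Gross's inequality for $\varphi\Omega$ shows that $\omega=e^{-2V}/\Omega^2$ is a defect, of mass $E[e^{-2V}]$. Now (\ref{LT2}) is (\ref{HS}).

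\step{First inequality, general potentials}
First let $V$ be bounded below, and put $V_k=\min(V,k)$. Then $e_j(V_k)\le e_j(V)$ and $E[e^{-2V_k}]\to E[e^{-2V}]$. So it suffices to show that $e_*:=\lim_ke_0(V_k)$ is at least $e_0(V)$.

The normalized ground states $\Omega_k$ are bounded in $\DD^{1,2}$. They are also bounded in $\LL^4$, since $\Omega_k\le e^{e_*-\inf V_1}e^{-N}\Omega_k$. Hence $E[\Omega_k]$ is bounded away from zero, and a subsequence converges weakly in $\DD^{1,2}$ to some nonzero $\Omega\ge0$. For $l\le k$,
\[
E[\langle D\Omega_k,D\Omega\rangle+V_l\,\Omega_k\Omega]\le e_0(V_k)E[\Omega_k\Omega].
\]
Letting $k\to\infty$ and then $l\to\infty$ gives $Q(\Omega)\le e_*E[\Omega^2]$, as required.

For arbitrary $V$, the forms of the potentials $\max(V,-k)$ have the same domain as $Q$. They decrease to $Q$, uniformly on the unit sphere of each finite-dimensional subspace. So their min-max values decrease to $e_j(V)$, and (\ref{LT2}) passes to the limit.
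\end{proof}

\begin{remark}
Take $a_1=\dots=a_d=1-2/d$ in Example \ref{gauss}, and let $V=\frac12\log\Lambda(\nu)-N\sqrt\nu/\sqrt\nu$. Then $E[e^{-2V}]=1$, and as $d\to\infty$ we have $e_0\sim1/d$ and $1-e_j\sim1/d$ for $1\le j\le d$. So the first power in (\ref{LT1}) cannot be replaced by a smaller one. The example also shows that the best dimension-free constant in (\ref{LT1}), and hence in (\ref{intro ON}), lies between $2$ and $27$. We do not know its value.

The two coefficients in (\ref{intro ON}) are sharp. For the entropy, take $n=1$ and $f_1=\EE(h)^{1/2}$ with $\|h\|\to\infty$. For the term $n$, take $f_i=\delta(h_i)$ with $h_1,\dots,h_n$ orthonormal and $n\to\infty$.
\end{remark}

\end{document}
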